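# Outcome-Based Reinforcement Learning Beyond Coverability: Predictable Capacity and Fundamental Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

An outcome reward reveals only the sum of the per-step rewards, and this sum can be much harder to learn than its terms. Chen, Jia, Rakhlin, and Xie (2025) showed that bounded coverability prevents this, and gave one MDP in which the loss is exponential. We determine for which transition kernels the loss can occur. The answer is given by a parameter of the kernel that we call its *predictable capacity*. On a known kernel of capacity $K$, every reward class with small per-step eluder dimension and log-cardinality can be learned from $K^2$ episodes, up to factors polynomial in the other parameters. On the same kernel, some such class requires $K$ episodes. Neither exponent can be improved. Capacity can be exponentially smaller than coverability, and an inverse-polynomial probability of slipping to a common state removes the known exponential separation. When state-to-state transitions have coverability $C$ and the eluder dimension is $d$, we also obtain the sharp leading rate $\widetilde\Theta(C\sqrt d/\varepsilon^3)$ for constant horizon and polynomial-size classes.

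## 1 Introduction

In outcome-based reinforcement learning, the agent sees one number at the end of each episode and must infer how each step contributed to it. With process rewards, it sees every contribution separately. Chen et al. (2025) proved two results comparing these settings. If the MDP has bounded coverability, outcome rewards suffice under standard function approximation assumptions. On the other hand, there is a two-step MDP with known transitions and $d$-dimensional generalized linear rewards that takes $\widetilde O(d^2/\varepsilon^2)$ episodes with process rewards and $e^{\Omega(d)}$ episodes with outcome rewards.

Most MDPs with large action spaces are covered by neither result. Their coverability is large, so a learner has to use the structure of the rewards. Their dynamics, however, need not resemble the hard instance. We therefore ask:

> *For which transition kernels can every structured reward class be learned from outcomes alone?*

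We measure structure by the eluder dimension of the per-step reward classes. As in the lower bound of Chen et al., the kernel is known, which isolates the difficulty of credit assignment. We prove the following.

1. **A lower bound for every kernel** (Theorem 3). Predictable capacity counts the policies that can be told apart using only features of the state that are nearly determined one step in advance. Every kernel of large capacity carries a low-dimensional reward class that is hard to learn from outcomes. For horizon two, this class can be taken to be generalized linear.

2. **A converse** (Theorem 1). Small capacity suffices for every low-dimensional reward class. Polynomial capacity is thus necessary and sufficient for polynomial sample complexity (Corollary 1). The lower bound is linear in the capacity and the upper bound is quadratic, and both are attained (Theorem 4).

3. **The effect of noise** (Theorem 2 and Proposition 1). If any two next-state distributions overlap by $\omega$, the sample complexity is $\mathrm{poly}(d,H,1/\varepsilon)/\omega$, however large the coverability is.

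4. **A change in the rate** (Theorems 2 and 5). When state-action coverability is replaced by coverability of state-to-state transitions, the optimal dependence on the accuracy changes from $\varepsilon^{-2}$ to $\varepsilon^{-3}$.

For this problem, then, coverability can be weakened to predictable capacity, and up to polynomial factors it can be weakened no further.

## 2 Preliminaries

**Markov decision process.** A kernel $\mathbb T$ consists of a horizon $H$, finite state and action sets $\mathcal S_h,\mathcal A_h$, an initial distribution, and transitions $\mathbb T_h(\cdot\mid s,a)$. The sizes of these sets never enter our bounds. We discard unreachable states and let $s_{H+1}$ be a fixed terminal state. Write $x_h=(s_h,a_h)$ and $\tau=(x_1,\dots,x_H)$.

A reward function $R=(R_h)$ has $R_h\in[0,1]$ and $R(\tau):=\sum_hR_h(x_h)\in[0,1]$ on all feasible trajectories. After an episode, the learner observes $\tau$ and $r\in[0,1]$ with $\mathbb E[r\mid\tau]=R^\star(\tau)$.

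Let $\Pi$ be the set of deterministic Markov policies. The maximum of $\mathbb E^\pi g(x_h,s_{h+1})$ over all policies is attained in $\Pi$, for any $g$. Our lower bounds allow the learner arbitrary policies.

**Function approximation.** The learner knows $\mathbb T$ and a finite class $\mathcal R$ of reward functions. Let $\mathcal R_h=\{R_h:R\in\mathcal R\}$.

**Definition 1** (Eluder dimension; Russo and Van Roy, 2013). Points $x_1,\dots,x_m$ form an *eluder sequence* for $\mathcal H$ at scale $\alpha$ if, for each $t$, some $f_t,g_t\in\mathcal H$ satisfy
$$\sum_{k<t}(f_t-g_t)^2(x_k)\le\alpha^2,\qquad |f_t-g_t|(x_t)>\alpha .$$
The greatest length of such a sequence at any scale at least $\alpha$ is $\dim_E(\mathcal H,\alpha)$.

Subsequences of eluder sequences are eluder sequences. Neither a point nor an unordered pair $\{f_t,g_t\}$ can occur twice.

**Assumption 1** (Realizability). $R^\star\in\mathcal R$.

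**Assumption 2** (Per-step structure). For some $d\ge1$, we have $\dim_E(\mathcal R_h,\alpha)\le d\log(e/\alpha)$ for all $h$ and all $\alpha\in(0,1]$.

Well-conditioned generalized linear classes satisfy Assumption 2. With process rewards, these assumptions give sample complexity $\mathrm{poly}(d,\log|\mathcal R|,H,1/\varepsilon)$ on every known kernel (Russo and Van Roy, 2013; Osband and Van Roy, 2014).

Let $\mathsf N(\mathbb T;d,\varepsilon)$ be the minimax number of outcome episodes needed to find an $\varepsilon$-optimal policy with probability $3/4$, maximized over classes that satisfy Assumption 2 and $\log|\mathcal R|\le d$.

**Complexity measure of the kernel.** For $2\le h\le H$ and a map $\phi$ from $\mathcal S_h$ to a Euclidean space, define
$$\mathsf V_h(\phi):=\max_\pi\mathbb E^\pi\big\|\phi(s_h)-\mathbb E[\phi(s_h)\mid x_{h-1}]\big\|^2 .$$

**Definition 2** (Labeling). A *$b$-bit labeling* of layer $h$, for $b\ge1$, is a map $\psi:\mathcal S_h\to[0,1]^{\mathcal C}$ such that $|\mathcal C|\le2^b$ and each $\psi(s)$ has at most one nonzero coordinate. State $s$ *has label* $c$ if $\psi_c(s)=1$. The labeling is *$\eta$-predictable* if $\mathsf V_h(\psi)\le\eta$. Layers $1$ and $H+1$ carry only the trivial labeling, which gives all states the same label and counts as $0$-predictable.

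States may be unlabeled. Fractional values let a label fade out near the boundary of its region.

**Definition 3** (Predictable capacity). A *$(K,b,\varepsilon)$-code* consists of:

- a step $h\in[H]$;
- $b$-bit, $(1/K)$-predictable labelings of layers $h$ and $h+1$, with label sets $\mathcal C,\mathcal C'$;
- disjoint sets $E_1,\dots,E_K\subseteq\mathcal C\times\mathcal C'$;
- policies $\pi_1,\dots,\pi_K$ such that, under $\pi_i$, the states $(s_h,s_{h+1})$ have a pair of labels in $E_i$ with probability at least $\varepsilon$.

The *predictable capacity* $\mathsf{Cap}(\mathbb T;b,\varepsilon)$ is the largest $K$ for which such a code exists.

Capacity depends only on the dynamics. In the hard instance of Chen et al., $e^{\Omega(d)}$ actions lead deterministically to distinct states. Giving each state its own label yields a code of that size.

**Miscellaneous notation.** We use $\widetilde O$ to hide polylogarithmic factors, and write $u_+=\max\{u,0\}$. By random signs and Hoeffding's inequality, there are $n$ unit vectors in dimension $O(t^{-2}\log 2n)$ whose pairwise inner products lie in $[-t,t]$. We call such vectors *$t$-incoherent*.

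## 3 Sample-Efficient Learning under Bounded Capacity

### 3.1 Main Result

Outcome data cannot detect a reward error at step $h$ that is canceled at step $h+1$. The first error is a function of $x_h$, while the second is a function of $s_{h+1}$. They can cancel along almost every trajectory only if that function of $s_{h+1}$ is predictable from $x_h$. This is why only predictable labelings matter.

**Algorithm.** We use the Estimation-to-Decisions method of Foster et al. (2021), with an all-policy estimation objective as in Chen, Mei, and Bai (2022). Our contribution is its analysis. Define
$$\ell(R,R'):=\max_{\pi\in\Pi}\mathbb E^\pi|R(\tau)-R'(\tau)|.$$

> **Algorithm 1: Outcome-based all-policy estimation**
>
> **Input:** kernel $\mathbb T$, class $\mathcal R$, parameter $\lambda>0$.
>
> For $t=1,\dots,T$:
> 1. Let $\widehat R^{(t)}$ be the average of $\mathcal R$ with weights proportional to $\exp\big(-\frac12\sum_{k<t}(R(\tau^{(k)})-r^{(k)})^2\big)$.
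> 2. Choose $p^{(t)}\in\Delta(\Pi)$ to minimize $\max_{R\in\mathcal R}\big\{\ell(R,\widehat R^{(t)})-\lambda\,\mathbb E_{\pi\sim p}\mathbb E^\pi(R(\tau)-\widehat R^{(t)}(\tau))^2\big\}$.
> 3. Run $\pi\sim p^{(t)}$ and observe $(\tau^{(t)},r^{(t)})$.
>
> **Output:** an optimal policy for $\frac1T\sum_t\widehat R^{(t)}$.

**Theoretical analysis.** The following guarantee holds for every kernel.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $\varepsilon\in(0,1)$. There is $b=\widetilde O(dH^3/\varepsilon)$ such that, with $K=\mathsf{Cap}(\mathbb T;b,\varepsilon/(128H))$ and a suitable $\lambda$, Algorithm 1 returns an $\varepsilon$-optimal policy with probability at least $3/4$ after*
$$T=K^2\cdot\mathrm{poly}(d,H,1/\varepsilon)\cdot\log|\mathcal R|$$
*episodes.*

The proof is in Appendix C. It starts from a distribution of reward errors that every fixed policy nearly misses. If these errors still affect decisions, we round their partial sums into predictable labelings and extract a large code. We have not optimized the polynomial, which is $\widetilde O(d^3H^{12}/\varepsilon^9)$.

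**Remark 1.** The upper bound of Chen et al. allows unknown transitions and needs no eluder assumption, so Theorem 1 does not subsume it. Their coefficient involves only a policy class $\Pi_0$ known to contain an optimal policy, and the same restriction is available here. If $\ell$ and the output step use $\Pi_0$, the proof produces only codes whose policies lie in $\Pi_0$.

### 3.2 A Sharper Bound for Coverable or Noisy Transitions

Two simpler coefficients bound the capacity. The first is *transition coverability*,
$$C_{\rm tr}:=\max_h\sum_{s,s'}\max_\pi\mathbb P^\pi(s_h=s,\ s_{h+1}=s').$$
It does not count actions. The second, $C_{\rm mix}$, is the least $C\ge1$ such that
$$\mathbb E\|\phi(s_h)-\phi(s_h')\|^2\le C\,\mathsf V_h(\phi)$$
for all $2\le h\le H$, all $\phi$, and independent states $s_h,s_h'$ generated by any two policies.

Recall that the coverability $C_{\rm cov}$ (Xie et al., 2022) is the least $C$ for which some distributions $\mu_h$ satisfy $\mathbb P^\pi(x_h=x)\le C\mu_h(x)$ for all $\pi,h,x$.

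**Proposition 1.** *For all $b$ and $\varepsilon$:*

*(a) $\mathsf{Cap}(\mathbb T;b,\varepsilon)\le\min\{C_{\rm tr}/\varepsilon,\ C_{\rm mix}/\varepsilon^2\}$, and $C_{\rm tr}\le C_{\rm cov}$.*

*(b) If any two rows of each $\mathbb T_h$ are within total variation distance $1-\omega$, then $C_{\rm mix}\le6/\omega$.*

*(c) Let $H=2$, fix $s_1$, and obtain $s_2$ from $a_1\in\{0,1\}^n$ by flipping each bit independently with probability $1/16$. Then $C_{\rm tr}=(15/8)^n$, but $C_{\rm mix}\le34n^2$. If the actions are restricted to a suitable subset of $\{0,1\}^n$, then $\mathsf{Cap}(\mathbb T;n,1/2)\ge e^{\Omega(n)}$ for large $n$.*

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and let $C=\min\{C_{\rm tr},C_{\rm mix}\}$. For a suitable $\lambda$, Algorithm 1 returns an $\varepsilon$-optimal policy with probability at least $3/4$ after*
$$T=\widetilde O\left(\frac{dH^2}{\varepsilon^2}+\frac{\sqrt d\,H^3}{\varepsilon^3}\right)\cdot C\log|\mathcal R|$$
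*episodes.*

Both results are proved in Appendix D. As an illustration, take the hard instance of Chen et al. and let each action slip to a fixed state with probability $\omega$. Halve the rewards to keep them normalized. Theorem 2 reduces the sample complexity at constant accuracy to $\mathrm{poly}(d)/\omega$.

Part (c) shows that noise alone is not enough. It stops helping when the actions form an error-correcting code.

## 4 Lower Bounds

Every large code gives a hard reward class on the given kernel.

**Theorem 3.** *Let $\mathbb T$ be any kernel, and suppose $K=\mathsf{Cap}(\mathbb T;b,\varepsilon)\ge128/\varepsilon^2$.*

*(a) For an absolute constant $c$, we have $\mathsf N(\mathbb T;cb^4,\varepsilon/64)\ge K$.*

*(b) If $H=2$, the hard class can be taken to be generalized linear in dimension $O(\log K)$, with fixed bi-Lipschitz links.*

The construction pays a bonus on one unknown set $E_i$. The bonuses alone have eluder dimension about $K$. We add a random potential to each one, which makes the per-step classes low-dimensional. The neighboring steps subtract the potential again, and predictability keeps the remainder small. This extends the cancellation in the example of Chen et al.

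Theorems 1 and 3 immediately give the characterization.

**Corollary 1.** *For any family $\mathfrak T$ of kernels, the following are equivalent:*

1. *$\mathsf N(\mathbb T;d,\varepsilon)\le\mathrm{poly}(d,H,1/\varepsilon)$, uniformly over $\mathbb T\in\mathfrak T$.*
2. *$\mathsf{Cap}(\mathbb T;b,\varepsilon)\le\mathrm{poly}(b,H,1/\varepsilon)$, uniformly over $\mathbb T\in\mathfrak T$.*

The exponent of $K$ in Theorem 3 is optimal. A deterministic choice among $k$ states has capacity $k$ once $b\ge\log_2k$, and Theorem 2 gives $\mathsf N\le k\cdot\mathrm{poly}(d,1/\varepsilon)$. The exponent in Theorem 1 is optimal as well.

**Theorem 4.** *For every $k\ge12$ there is a kernel with $H=2$ such that $\mathsf{Cap}(\mathbb T;b,\varepsilon)\le4k$ for all $b,\varepsilon$, while $\mathsf N(\mathbb T;O(\log^3k),1/64)\ge k^2$.*

Finally, the $\varepsilon^{-3}$ term in Theorem 2 is tight in $C$, $d$ and $\varepsilon$ simultaneously, up to logarithms.

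**Theorem 5.** *Let $C,d\ge1$ be integers and $0<\varepsilon\le1/64$. There are a kernel with $H=2$ and $C_{\rm tr}=C$, and a class of size $C\lceil\sqrt d/\varepsilon\rceil$, with the following properties. Assumption 2 holds with parameter $O(d\log(2C)\log(2d))$. Finding an $\varepsilon$-optimal policy with probability $3/4$ requires $\Omega(C\sqrt d/\varepsilon^3)$ outcome episodes.*

The proofs are in Appendix E.

## 5 Conclusion

For known dynamics, outcome rewards allow polynomial sample complexity for all low-dimensional per-step reward classes exactly when the predictable capacity is polynomial. This condition explains the exponential separation of Chen et al. and identifies noisy dynamics that avoid it despite exponential coverability. Our results are statistical, and Algorithm 1 is not computationally efficient in general. A model-free version for unknown dynamics remains open.

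## A More Related Works

Guarantees for *trajectory feedback* mostly rest on one of three conditions. The first is linearity, which survives summation over steps (Efroni et al., 2021; Cassel et al., 2024; Liu et al., 2026). The second is low eluder dimension of the whole trajectory reward (Wang et al., 2023). The third is state-action coverage, studied online by Chen et al. (2025) and offline by Jia et al. (2025) and Ren and Xie (2026). Ren and Xie also prove an exponential lower bound, but for nonadditive outcomes. We know of no earlier condition on the dynamics that is both necessary and sufficient for our problem.

The *cancellation* behind our lower bounds is a form of potential-based shaping (Ng et al., 1999). Chen et al. used such a cancellation to embed ReLU bandits (Dong et al., 2021; Li et al., 2022). Inequality (2) below is from the proof of their trajectory decomposition, which builds on Jia et al.

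Our lemmas on the *eluder dimension* have several precedents. Wang et al. bucket an unknown offset to show that adding constants to a class raises its eluder dimension to at most order $d^{3/2}/\varepsilon$. Lemma 1 also uses buckets, and obtains a decoupling bound of order $d+\sqrt d/\varepsilon$. Without offsets, such bounds are related to the disagreement coefficient of Foster et al. (2020). Hanneke (2024) relates eluder dimension to uniform covers of a class, whereas Lemma 2 covers its domain.

The *rounding* in Lemma 3 combines the exponential shifts of Miller et al. (2013) with the disjointly supported functions of Lee et al. (2014).

## B Technical Tools

### B.1 Consequences of bounded eluder dimension

In this subsection, $\mathcal H\subseteq[0,1]^{\mathcal X}$ is a finite class on a finite domain, and $d\ge1$ is an integer.

**Lemma 1** (Decoupling with an offset). *Suppose $\dim_E(\mathcal H,t/2)\le d$, and fix $f_0:\mathcal X\to\mathbb R$. Let $(f,w,x)\in\mathcal H\times[-2,2]\times\mathcal X$ be random, with $|f(x)-f_0(x)-w|>t$ almost surely. If $x'$ is an independent copy of $x$, then*
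$$\mathbb E\big(|f(x')-f_0(x')-w|-\Delta\big)_+^2\ge\frac{t^2}{\Gamma(t)},\qquad \Delta:=\frac t{60\sqrt d},\quad \Gamma(t):=2^{16}\Big(d+\frac{\sqrt d}t\Big).$$

**Proof.** Write $e(f,w,x)=(|f(x)-f_0(x)-w|-\Delta)_+$, and suppose $\sigma^2:=\mathbb E\,e(f,w,x')^2<t^2/\Gamma(t)$. Split $[-2,2]$ into $J=\lceil4/\Delta\rceil$ intervals of length at most $\Delta$. Then $\sigma^2\le t^2/\max\{576d,256J\}$.

Independently for $k=1,\dots,3d$, draw a copy $(f_k,w_k,x_k)$ of the triple. Then draw a fresh copy $(g_k,v_k)$ of $(f,w)$, conditioned on $v_k$ lying in the same interval as $w_k$. The triangle inequality gives
$$|f_k-g_k|(x)\le3\Delta+e(f_k,w_k,x)+e(g_k,v_k,x)\quad\text{for all }x,$$
$$|f_k-g_k|(x_k)>t-2\Delta-e(g_k,v_k,x_k).$$

Both $(f_k,w_k)$ and $(g_k,v_k)$ have the law of $(f,w)$, and they are independent of $x_j$ for $j<k$. Hence
$$\mathbb E\sum_{j<k}(f_k-g_k)^2(x_j)\le81d\Delta^2+18d\sigma^2\le t^2/16 .$$

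Let $p_I$ be the probability that $w_k$ lies in interval $I$, and let $m_I$ be the mean of $e(g_k,v_k,x_k)$ given this event. Given the interval, $(g_k,v_k)$ and $x_k$ are independent, so Jensen's inequality gives $\sigma^2\ge\sum_Ip_I^2m_I^2$. Therefore
$$\mathbb E\,e(g_k,v_k,x_k)=\sum_Ip_Im_I\le\sqrt J\sigma\le t/16.$$

By Markov's inequality, each $k$ satisfies both $\sum_{j<k}(f_k-g_k)^2(x_j)\le t^2/4$ and $|f_k-g_k|(x_k)>t/2$ with probability at least $1/2$. Some realization has at least $3d/2$ such indices. They form an eluder sequence at scale $t/2$, a contradiction. ∎

**Lemma 2** (Covering the domain). *If $\alpha\in(0,1]$ and $\dim_E(\mathcal H,\alpha)\le d$, then the vectors $(f(x))_{f\in\mathcal H}$, for $x\in\mathcal X$, have a sup-norm $3\alpha$-cover of log-size $O\big((d+\sqrt d/\alpha)\log(2d/\alpha)\big)$.*

**Proof.** Let $X_0$ be a maximal set of points whose vectors are pairwise more than $3\alpha$ apart. It suffices to bound $|X_0|$. Put $n=\lceil\sqrt d/\alpha\rceil+1$.

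Suppose some $n$ functions are pairwise more than $\alpha$ apart in the sup norm on $X_j$. At every point, two of their values are within $\alpha/\sqrt d$. Thus one pair $f_j,g_j$ is this close on a subset $X_{j+1}\subseteq X_j$ of size at least $|X_j|/n^2$. Choose $x_j\in X_j$ with $|f_j-g_j|(x_j)>\alpha$.

If this were possible for $j=0,\dots,d$, then $x_d,\dots,x_0$ would be an eluder sequence of length $d+1$. So for some $j\le d$, fewer than $n$ functions form an $\alpha$-cover of $\mathcal H$ on $X_j$. Two points of $X_j$ on which each of these functions agrees to within $\alpha$ would have vectors within $3\alpha$. Hence $|X_j|\le\lceil1/\alpha\rceil^n$, and $|X_0|\le n^{2d}\lceil1/\alpha\rceil^n$. ∎

### B.2 Smooth rounding

**Lemma 3.** *Let $y_1,\dots,y_M$, with $M\ge2$, lie in a space with norm $\|\cdot\|_*$. Let $Q$ be a finitely supported distribution on that space, let $\zeta\in(0,1)$, and put $\gamma=\zeta/\log(4M)$. There is a map $\Psi$ into $[0,1]^M$, whose values have at most one nonzero coordinate, such that:*

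1. *$\|\Psi(u)-\Psi(u')\|_2^2\le8\|u-u'\|_*^2/\gamma^2$;*
2. *if $\Psi_c(u)>0$, then $\|u-y_c\|_*\le\min_j\|u-y_j\|_*+1$;*
3. *with probability at least $1-2\zeta$ over $u\sim Q$, some $\Psi_c(u)$ equals $1$.*

**Proof.** Draw independent exponential variables $\xi_c$ of rate $\Lambda=\log(4M)$. Set $S_c(u)=\xi_c-\|u-y_c\|_*$ and
$$\Psi_c(u)=\min\Big\{1,\ \gamma^{-1}\big(S_c(u)-\max_{j\ne c}S_j(u)\big)_+\Big\}.$$
Each coordinate is $(2/\gamma)$-Lipschitz, and two values of $\Psi$ differ in at most two coordinates. This gives item 1. Item 2 holds if $\max_c\xi_c\le1$, which has probability at least $3/4$.

For every real $t$, we have $\mathbb P(\xi_c\ge t+\gamma)\ge e^{-\Lambda\gamma}\mathbb P(\xi_c\ge t)$. Condition on the other shifts and sum over $c$. This shows that a fixed $u$ has a coordinate equal to $1$ with probability at least $e^{-\zeta}\ge1-\zeta$. By Markov's inequality, item 3 holds with probability at least $1/2$. Some realization satisfies all three items. ∎

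### B.3 Constructing classes of small eluder dimension

**Lemma 4** (Nearly linear classes). *Let $\phi:\mathcal X\to\mathbb R^p$ satisfy $\|\phi\|\le2$, and let $\kappa\ge1$. Suppose that for all $f,g\in\mathcal H$ there is $\theta$ with $\|\theta\|\le B$ such that $f-g=\langle\theta,\phi\rangle$ outside at most two points, and $|f-g|\le\kappa|\langle\theta,\phi\rangle|$ everywhere. Then $\dim_E(\mathcal H,\alpha)=O\big(\kappa^2p\log(2+\kappa B/\alpha)\big)$.*

**Proof.** Take an eluder sequence at scale $\alpha'\ge\alpha$. Join each index to the at most two earlier indices whose points are exceptional for its pair. Greedy coloring gives an independent set with at least a third of the indices. Let $n$ be its size.

On this subsequence, $\sum_{k<t}\langle\theta_t,\phi_k\rangle^2\le\alpha'^2$ and $|\langle\theta_t,\phi_t\rangle|>\alpha'/\kappa$. Put $V_t=(\alpha/B)^2I+\sum_{k<t}\phi_k\phi_k^\top$. Then $\|\theta_t\|_{V_t}^2\le2\alpha'^2$, so $\|\phi_t\|^2_{V_t^{-1}}\ge1/(2\kappa^2)$. Comparing the determinant with the trace gives
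$$\Big(1+\frac1{2\kappa^2}\Big)^n\le\Big(1+\frac{4nB^2}{p\alpha^2}\Big)^p,$$
which implies the claim. ∎

**Lemma 5** (Random potentials). *Let $\mathcal C,\mathcal C'$ be disjoint sets of size at most $2^b$, and let $K,|Y|\le4^b$. Give each $y\in Y$ a type $(c(y),c'(y))\in\mathcal C\times\mathcal C'$, and fix any functions $F_1,\dots,F_K:Y\to\mathbb R$. There are $p=O(b^3)$ and vectors $u_c,v_i\in\mathbb R^p$, with $\|u_c\|\le1$ and $\|v_i\|\le\sqrt p$, such that $m_i(c):=\langle v_i,u_c\rangle$ satisfies:*

1. *$|m_i(c)|\le1/128$ for all $i$ and all $c\in\mathcal C\cup\mathcal C'$;*
2. *every eluder sequence at scale at most $1$ for the functions $y\mapsto m_i(c'(y))-m_i(c(y))+F_i(y)$ contains $O(b^2)$ distinct types.*

*If one of $\mathcal C,\mathcal C'$ is a singleton, we may require its vector to be zero.*

**Proof.** Let $q=\lceil c_2b\rceil$ for a large constant $c_2$. Take the $u_c$ to be $1/(4q)$-incoherent unit vectors in dimension $p=\Theta(q^2b)$, except for the designated zero vector, if there is one.

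Draw independent $g_i\sim N(0,I_p)$. For an absolute constant $c_1$, with probability at least $3/4$ we have $|\langle g_i,u_c\rangle|\le c_1\sqrt b$ and $\|g_i\|\le c_1\sqrt p$ for all $i,c$. Set $v_i=g_i/B$ with $B=128c_1\sqrt b$. On this event, item 1 and the norm bounds hold.

Call $q$ edges of a graph *thin* if they form a matching or a star. Each edge of a thin family has a *private* endpoint, which lies on no other edge of the family. Any $2q^2$ edges contain a thin family. Indeed, otherwise a maximal matching has fewer than $2q$ endpoints, each of degree less than $q$, and these endpoints meet every edge.

Fix $q$ points of $Y$ whose types form a thin family, and fix a thin family of $q$ pairs from $[K]$. By Gershgorin's theorem, the Gram matrix of at most $2q$ of the unit vectors is at least $I/2$. The zero vector, if present, lies on every type and so is never private. Using the private endpoints, the $q$ vectors $u_{c'(y)}-u_{c(y)}$ also have Gram matrix at least $I/2$.

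Choose a private index in each of the $q$ pairs, and condition on all other $g_i$. For each pair, evaluate the difference of its two functions on the $q$ points. This gives $q$ independent Gaussian vectors in $\mathbb R^q$, each with covariance at least $I/(2B^2)$. Their densities are at most $(B^2/\pi)^{q/2}$, and the unit ball has volume at most $(2\pi e/q)^{q/2}$. So all of them have norm at most $1$ with probability at most
$$(2eB^2/q)^{q^2/2}\le e^{-q^2}.$$
There are at most $64^{bq}$ choices of points and pairs. For large $c_2$, with probability at least $3/4$ none of these events occurs.

Fix a realization with both properties. If an eluder sequence had $4q^2$ distinct types, keep one point of each type. The first $2q^2$ types contain a thin family, and so do the next $2q^2$ witness pairs. Each of these pairs differs by norm at most $1$ on the earlier points, which we have excluded. ∎

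## C Missing Proofs in Section 3.1

### C.1 Proof of Theorem 1

For $\widehat R\in\mathrm{conv}(\mathcal R)$ and $\nu\in\Delta(\mathcal R)$, define
$$\eta^2:=\max_{\pi\in\Pi}\mathbb E_{R\sim\nu}\mathbb E^\pi\big(R(\tau)-\widehat R(\tau)\big)^2 .$$

**Proposition 2.** *Suppose that, for all $\widehat R$ and $\nu$,*
$$\mathbb E_{R\sim\nu}\,\ell(R,\widehat R)\le\varepsilon/16+\lambda\eta^2. \tag{1}$$
*Then Algorithm 1 is $\varepsilon$-optimal with probability at least $3/4$ whenever $T\ge32\lambda\log|\mathcal R|/\varepsilon$.*

**Proof.** By (1) and the minimax theorem, the value of step 2 is at most $\varepsilon/16$. Square loss on $[0,1]$ is $\frac12$-exp-concave, so step 1 has regret at most $2\log|\mathcal R|$ on every sequence (Cesa-Bianchi and Lugosi, 2006, Section 3.3). Taking expectations gives
$$\sum_t\mathbb E\big(\widehat R^{(t)}(\tau^{(t)})-R^\star(\tau^{(t)})\big)^2\le2\log|\mathcal R|.$$
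Let $\bar R=\frac1T\sum_t\widehat R^{(t)}$. By convexity, $\mathbb E\,\ell(R^\star,\bar R)\le\varepsilon/16+2\lambda\log|\mathcal R|/T\le\varepsilon/8$. The output is $2\ell(R^\star,\bar R)$-optimal, and Markov's inequality completes the proof. ∎

From now on, put $\zeta=\varepsilon/(128H)$.

**Proposition 3.** *There is $b=\widetilde O(dH^3/\varepsilon)$ with the following property. Let $K=\mathsf{Cap}(\mathbb T;b,\zeta)+1$. For some $\eta_0$ with $\eta_0^{-2}=K^2\,\widetilde O(d^3H^{12}/\varepsilon^8)$, every pair $(\widehat R,\nu)$ with $\eta\le\eta_0$ satisfies $\mathbb E_\nu\ell(R,\widehat R)\le8H\zeta$.*

Since $\ell\le1$, Proposition 3 gives (1) with $\lambda=\eta_0^{-2}$. Theorem 1 follows. ∎

### C.2 Predictable potentials

We treat errors as vectors indexed by $R\in\operatorname{supp}\nu$, and write $\|\cdot\|_\nu$ for the $L_2(\nu)$ norm. Define
$$D_h(x)=\big(R_h(x)-\widehat R_h(x)\big)_R,\qquad S_h=\sum_{l<h}D_l(x_l).$$
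Fix $\pi_{\rm ref}\in\Pi$. Set $\Phi_1=\Phi_{H+1}=0$, and for $2\le h\le H$ set
$$\Phi_h(s)=-\mathbb E^{\pi_{\rm ref}}\Big[\sum_{l\ge h}D_l(x_l)\ \Big|\ s_h=s\Big].$$
All coordinates of $S_h$ and $\Phi_h$ lie in $[-1,1]$.

Follow $\pi$ before step $h$ and $\pi_{\rm ref}$ from step $h$ on. The mean of $S_{H+1}$ given the history through $s_h$ is then $S_h-\Phi_h(s_h)$. By Jensen's inequality,
$$\mathbb E^\pi\|S_h-\Phi_h(s_h)\|_\nu^2\le\eta^2\qquad\text{for all }\pi\in\Pi. \tag{2}$$
For $h=1$ and $h=H+1$, (2) holds by definition.

The vector $S_h$ is determined before $s_h$ is drawn, and a conditional mean minimizes squared error. So (2) and the Markov property give
$$\mathsf V_h(\Phi_h)\le\eta^2\qquad(2\le h\le H). \tag{3}$$

Let $\pi_R$ attain $\ell(R,\widehat R)$, and let $\overline{\mathbb P}$ be the law of $R\sim\nu$ and $\tau\sim\pi_R$. Then $\mathbb E_\nu\ell(R,\widehat R)=\overline{\mathbb E}|S_{H+1}(R)|$. The law of $\tau$ is a mixture of policies, so (2) also holds under $\overline{\mathbb P}$.

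### C.3 Proof of Proposition 3

Choose an integer $\bar d=O(d\log(2dH/\varepsilon))$ so large that, with
$$\alpha=\frac{\zeta}{480\sqrt{\bar d}},\qquad \alpha_0=\frac{\alpha}{4H},$$
Assumption 2 gives $\dim_E(\mathcal R_h,\alpha_0)\le\bar d$. We apply Lemmas 1 and 2 with $\bar d$ in place of $d$.

**A net for the partial sums.** Apply Lemma 2 at scale $\alpha_0$, and round the scalar $\widehat R_l(x)$ to accuracy $\alpha_0$. This gives a sup-norm $(\alpha/H)$-cover of $\{D_l(x)\}_x$. Add these covers over $l<h$ and clip the coordinates to $[-1,1]$. We obtain vectors $y_{h,1},\dots,y_{h,M}$ such that $S_h$ is always within sup-distance $\alpha$ of one of them.

By repeating vectors if needed, we take $M=2^b$, where
$$b=O\Big(H\big(\bar d+\sqrt{\bar d}/\alpha_0\big)\log(2\bar d/\alpha_0)\Big)=\widetilde O(dH^3/\varepsilon)$$
depends only on $d,H,\varepsilon$. Now set
$$n=\lceil K/\zeta\rceil,\qquad \delta^2=\frac{\zeta^2}{128\,n\,\Gamma(\zeta)},\qquad \gamma=\frac\zeta{\log(4M)},\qquad \eta_0^2=\frac{\gamma^2\delta^2}{8K}.$$
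Then $\eta_0^{-2}=O(K^2b^2\Gamma(\zeta)/\zeta^5)$, which has the stated order.

**The labelings.** The net is accurate in the sup norm, whereas (2) controls $L_2(\nu)$. We combine the two in the norm
$$\|u\|_*=\min_{u=u'+u''}\big\{\|u'\|_\infty/\alpha+\|u''\|_\nu/\delta\big\}.$$
Using two scales keeps $b$ independent of $K$.

For $2\le h\le H$, apply Lemma 3 to the $y_{h,c}$, with $Q$ the law of $\Phi_h(s_h)$ under $\overline{\mathbb P}$. Let $\psi_h=\Psi\circ\Phi_h$. We can predict $\psi_h(s_h)$ by $\Psi(\mathbb E[\Phi_h(s_h)\mid x_{h-1}])$, so (3) gives
$$\mathsf V_h(\psi_h)\le\frac{8\eta^2}{\gamma^2\delta^2}\le\frac1K .$$
At layers $1$ and $H+1$, use the trivial label with center $y=0$.

Let $G_h$ be the event that $s_h$ has a label $c_h$ and $\|S_h-\Phi_h(s_h)\|_\nu\le\delta$. The event $G_1$ always holds. For $h\ge2$,
$$\overline{\mathbb P}(G_h^c)\le2\zeta+\eta^2/\delta^2\le3\zeta.$$
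On $G_h$, the vector $\Phi_h(s_h)$ is within $\|\cdot\|_*$-distance $2$ of the net, and hence within distance $3$ of $y_{h,c_h}$. Therefore
$$\|S_h-y_{h,c_h}\|_*\le4 . \tag{4}$$
At the two boundary layers, (4) follows directly from $G_h$.

**Few rewards are exceptional at a pair of labels.** Fix $h$. For $z=(c,c')$, define
$$w_z=y_{h+1,c'}-y_{h,c},\qquad X_z=\{x:\|D_h(x)-w_z\|_*\le8\},$$
$$\mathcal B_z=\big\{R:\ |D_h(x)(R)-w_z(R)|>\zeta\text{ for some }x\in X_z\big\}.$$

Suppose $\nu(\mathcal B_z)>0$. Draw $R\sim\nu(\cdot\mid\mathcal B_z)$, let $x_R\in X_z$ be a witness, and apply Lemma 1 to $(R_h,w_z(R),x_R)$ with $f_0=\widehat R_h$ and $t=\zeta$. Here $\Delta=8\alpha$. By the definition of the norm, each $x\in X_z$ satisfies
$$\big\|(|D_h(x)-w_z|-8\alpha)_+\big\|_\nu\le8\delta.$$
The lemma thus gives $64\delta^2/\nu(\mathcal B_z)\ge\zeta^2/\Gamma(\zeta)$, that is,
$$\nu(\mathcal B_z)\le\frac1{2n}. \tag{5}$$

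**Extracting a code.** Let $B_h$ be the event that $s_h$ and $s_{h+1}$ are both labeled and $R\in\mathcal B_{(c_h,c_{h+1})}$. We claim that $\overline{\mathbb P}(B_h)<4\zeta$.

Suppose not. Draw $R^1,\dots,R^n$ independently from $\nu$, and define the disjoint sets
$$E_i=\{z:\ R^i\in\mathcal B_z\text{ and }R^j\notin\mathcal B_z\text{ for all }j\ne i\}.$$
Let $p_i$ be the probability that $\pi_{R^i}$ produces a pair of labels in $E_i$. By (5),
$$\mathbb Ep_i\ge\Big(1-\frac1{2n}\Big)^{n-1}\overline{\mathbb P}(B_h)\ge2\zeta.$$
Since $p_i\le1$, we have $p_i\ge\zeta$ with probability at least $\zeta$. Some realization therefore has at least $n\zeta\ge K$ such indices. They give a $(K,b,\zeta)$-code, contradicting the choice of $K$.

**Finalizing the proof.** Suppose all the $G_h$ occur and no $B_h$ occurs. Put $z_h=(c_h,c_{h+1})$. By (4), we have $x_h\in X_{z_h}$, so $|D_h(x_h)(R)-w_{z_h}(R)|\le\zeta$. The vectors $w_{z_h}$ telescope to zero, and hence $|S_{H+1}(R)|\le H\zeta$.

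The complementary event has probability at most $7H\zeta$, and $|S_{H+1}(R)|\le1$ always. Thus $\overline{\mathbb E}|S_{H+1}(R)|\le8H\zeta$. ∎

## D Proofs from Section 3.2

### D.1 Proof of Theorem 2

We keep the notation of Appendix C.2, together with $\zeta$ and $\bar d$. For each $h$, we choose a statistic $z_h$ of the trajectory and vectors $w_{h,z}$ with entries in $[-2,2]$, such that $\sum_hw_{h,z_h}=0$. Writing $\mu_h(z)=\max_\pi\mathbb P^\pi(z_h=z)$, they will satisfy
$$\Big(\sum_z\mu_h(z)\Big)\cdot\max_\pi\mathbb E^\pi\|D_h(x_h)-w_{h,z_h}\|_\nu^2\le16C\eta^2. \tag{6}$$

If $C=C_{\rm tr}$, take $z_h=(s_h,s_{h+1})$ and $w_{h,z_h}=\Phi_{h+1}(s_{h+1})-\Phi_h(s_h)$. Then (6) follows from (2).

If $C=C_{\rm mix}$, take $z_h$ constant and $w_h=\bar\Phi_{h+1}-\bar\Phi_h$, where $\bar\Phi_h=\mathbb E^{\pi_{\rm ref}}\Phi_h(s_h)$. Jensen's inequality and (3) give $\mathbb E^\pi\|\Phi_h(s_h)-\bar\Phi_h\|_\nu^2\le C\eta^2$. With (2), this gives $\mathbb E^\pi\|S_h-\bar\Phi_h\|_\nu^2\le4C\eta^2$, and (6) follows.

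Now fix $h$ and $t\ge\zeta$. Put $e_h=D_h(x_h)(R)-w_{h,z_h}(R)$ and $m_z=\overline{\mathbb P}(z_h=z,\ |e_h|>t)$. When $m_z>0$, condition on this event. The conditional probability of $R$ is at most $\nu(R)\mu_h(z)/m_z$. The conditional probability of $x_h=x$ is at most $\overline{\mathbb P}(x_h=x,z_h=z)/m_z$. Lemma 1 therefore yields
$$\frac{t^2}{\Gamma(t)}\le\frac{\mu_h(z)}{m_z^2}\,\overline{\mathbb E}\big[\mathbf 1\{z_h=z\}\,\|D_h(x_h)-w_{h,z}\|_\nu^2\big].$$
Solve for $m_z$ and sum over $z$. By Cauchy–Schwarz and (6),
$$\overline{\mathbb P}(|e_h|>t)\le4\eta\sqrt{C\,\Gamma(t)}/t.$$

Since $|e_h|\le3$, integrating over $t\in[\zeta,3]$ and summing over $h$ gives
$$\mathbb E_\nu\ell(R,\widehat R)\le H\zeta+H\eta\sqrt{CL},\qquad L=O\big(\bar d\log^2(3/\zeta)+\sqrt{\bar d}/\zeta\big).$$
By the AM–GM inequality, (1) holds with $\lambda=8H^2CL/\varepsilon$. Proposition 2 completes the proof. ∎

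### D.2 Proof of Proposition 1

(a) A code defines $K$ disjoint sets of pairs $(s_h,s_{h+1})$, so $K\varepsilon\le C_{\rm tr}$. Also,
$$\mathbb P^\pi(s_h=s,s_{h+1}=s')\le C_{\rm cov}\sum_a\mu_h(s,a)\mathbb T_h(s'\mid s,a),$$
and summing gives $C_{\rm tr}\le C_{\rm cov}$.

If $K\ge2$, run $\pi_1$ and $\pi_2$ independently. With probability at least $\varepsilon^2$ they produce different pairs of labels. In that case the squared distances between their labeling vectors, summed over the two layers, total at least $2$. The expectation of this sum is at most $2C_{\rm mix}/K$, so $K\le C_{\rm mix}/\varepsilon^2$.

(b) Let $\phi$ have means $m,m'$ and total variances $v,v'$ under two rows $P,P'$. Integrate $\|m-m'\|^2\le2\|\phi-m\|^2+2\|\phi-m'\|^2$ against $\min\{P,P'\}$ to obtain
$$\omega\|m-m'\|^2\le2(v+v'). \tag{7}$$
Independent draws from the two rows have mean squared distance $v+v'+\|m-m'\|^2$. Averaging over the rows chosen by two policies gives $C_{\rm mix}\le2+4/\omega\le6/\omega$.

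(c) Each of the $2^n$ states has maximal probability $(15/16)^n$, which gives $C_{\rm tr}$. Rows of adjacent actions overlap by $1/8$. By (7), their means have squared distance at most $32\mathsf V_2(\phi)$. Any two actions are at most $n$ steps apart, so $C_{\rm mix}\le2+32n^2$.

For the last claim, use the Gilbert–Varshamov bound to choose $e^{\Omega(n)}$ actions at pairwise distance at least $n/4$. Label each state by a nearest chosen action. By Hoeffding's inequality, the label differs from the action with probability at most $e^{-n/128}$. The labeling is thus $2e^{-n/128}$-predictable, and it gives a code of size $e^{\Omega(n)}$. ∎

## E Proofs of Lower Bounds

All three theorems use the following version of the standard bandit argument.

**Lemma 6.** *Let $0<\beta\le1/8$, $\rho\in(0,1]$ and $K\ge16/\rho$. Suppose that*
$$R^i(\tau)=\tfrac12+\beta\big(I_i(\tau)+e_i(\tau)\big),\qquad i\in[K],$$
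*where $I_i\ge0$, $\sum_iI_i\le1$ and $|e_i|\le1$. Suppose also that*
$$\max_\pi\mathbb E^\pi I_i\ge\rho/2,\qquad \max_\pi\mathbb E^\pi|e_i|\le\rho/16,\qquad \max_\pi\sum_i\mathbb E^\pi e_i^2\le1 .$$
*With Bernoulli outcomes, finding a $(\beta\rho/8)$-optimal policy with probability $3/4$ for every $i$ requires at least $K/(24\beta^2)$ episodes.*

**Proof.** Let $P_i$ be the law of $T$ episodes and the output under $R^i$. Let $P_0$ be the law when all outcomes are fair coins. For $|y|\le1/4$, we have $\mathrm{KL}(\mathrm{Bern}(\frac12)\,\|\,\mathrm{Bern}(\frac12+y))\le3y^2$. The kernel is the same in all models, so the chain rule gives
$$\frac1K\sum_i\mathrm{KL}(P_0\|P_i)\le\frac{6\beta^2}K\sum_{t\le T}\mathbb E_0\sum_i(I_i^2+e_i^2)(\tau^{(t)})\le\frac{12\beta^2T}K .$$

A policy that is $(\beta\rho/8)$-optimal for $R^i$ has $\mathbb E^\pi I_i\ge\rho/2-\rho/8-2\rho/16=\rho/4$. One policy can satisfy this for at most $4/\rho\le K/4$ indices. By Pinsker's and Jensen's inequalities, the average success probability is at most $\frac14+\sqrt{6\beta^2T/K}$. The claim follows. ∎

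### E.1 Proof of Theorem 3

Fix a $(K,b,\varepsilon)$-code at step $h$, with labelings $\psi,\psi'$. Since $K>1$, at most one of its two layers is a boundary layer.

**Sharpening the labels.** For $u\ge0$ with $\|u\|_1\le1$, let $\mathrm{sh}(u)_c=\min\{1,(4u_c-2)_+\}$. This vector has at most one nonzero coordinate, and coordinate $c$ equals $1$ when $u_c\ge3/4$. Moreover, $\|\mathrm{sh}(u)-\mathrm{sh}(u')\|_1^2\le32\|u-u'\|_2^2$. Define
$$\chi(s)=\mathrm{sh}(\psi(s)),\qquad \widehat\chi(x)=\mathrm{sh}\big(\mathbb E[\psi(s_h)\mid x_{h-1}=x]\big),$$
and define $\chi',\widehat\chi'$ in the same way one layer later. For a trivial labeling, both maps are identically $1$. Predictability gives, for every policy,
$$\mathbb E^\pi\|\chi(s_h)-\widehat\chi(x_{h-1})\|_1^2\le\frac{32}K,\qquad \mathbb E^\pi\|\chi'(s_{h+1})-\widehat\chi'(x_h)\|_1^2\le\frac{32}K. \tag{8}$$

Call $x=(s,a)$ in layer $h$ *sharp of type* $(c,c')$ if $\chi_c(s)=\widehat\chi'_{c'}(x)=1$. Let $I_i(x)$ indicate that $x$ is sharp with type in $E_i$. Then $\sum_iI_i\le1$.

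If the pair of labels lies in $E_i$ but $I_i(x_h)=0$, then $\psi'(s_{h+1})$ is more than $1/4$ from its conditional mean. This has probability at most $16/K$. Hence
$$\mathbb E^{\pi_i}I_i(x_h)\ge\varepsilon-16/K\ge\varepsilon/2. \tag{9}$$

**Reward functions.** Apply Lemma 5 with $Y=\mathcal C\times\mathcal C'$ and $F_i=\frac18\mathbf 1_{E_i}$. Give the label of a boundary layer the zero vector. Extend $m_i$ linearly to vectors of label weights, and set
$$\begin{aligned}
R^i_{h-1}(x)&=\tfrac18+m_i(\widehat\chi(x)),\\
R^i_h(s,a)&=r_0-m_i(\chi(s))+m_i(\widehat\chi'(s,a))+\tfrac18I_i(s,a),\\
R^i_{h+1}(s,a)&=\tfrac18-m_i(\chi'(s)).
\end{aligned}$$
Omit a line whose index is $0$ or $H+1$, and let all other rewards vanish. Choose $r_0\in\{\frac14,\frac38\}$ so that the constants sum to $\frac12$.

These are valid rewards, and $R^i(\tau)=\frac12+\frac18(I_i+e_i)$, where
$$e_i=8\,m_i\big(\widehat\chi(x_{h-1})-\chi(s_h)\big)+8\,m_i\big(\widehat\chi'(x_h)-\chi'(s_{h+1})\big).$$
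We have $|e_i|\le1/4$, and (8) gives $\mathbb E^\pi e_i^2\le1/(2K)\le(\varepsilon/16)^2$. By (9), Lemma 6 applies with $\beta=1/8$ and $\rho=\varepsilon$. Accuracy $\varepsilon/64$ therefore requires at least $K$ episodes.

**Eluder dimension.** At layers $h\pm1$, and at points of layer $h$ that are not sharp, the difference $R^i-R^j$ equals $\langle v_i-v_j,\phi(x)\rangle$ for a feature map of norm at most $2$. Lemma 4 bounds eluder sequences on these points by $O(p\log(2+\sqrt p/\alpha))$.

At a sharp point, the rewards depend only on the type, so an eluder sequence cannot repeat a type. By Lemma 5, it contains $O(b^2)$ sharp points. Thus Assumption 2 holds with $d=O(b^4)$. Also $\log|\mathcal R|\le\log K=O(b)$. This proves (a).

**Generalized linear rewards for $H=2$.** Here only layer $2$ has a nontrivial labeling. We may therefore take $h=1$ and regard the $E_i$ as sets of labels of layer $2$.

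Choose $\frac12$-incoherent unit vectors $\theta_1,\dots,\theta_K$ in dimension $O(\log K)$. Put $u_c=\theta_i$ for $c\in E_i$, and $u_c=0$ for the remaining labels. Define $\phi_1(x)=\sum_c\widehat\chi'_c(x)u_c$ and $\phi_2(s,a)=\sum_c\chi'_c(s)u_c$. Let $R^i_l=g_l(\langle\phi_l,\theta_i\rangle)$, with links
$$g_1(y)=\tfrac14+\tfrac y{128}+\tfrac14(y-\tfrac12)_+,\qquad g_2(y)=\tfrac14-\tfrac y{128}.$$

The outcome has the form in Lemma 6, with $\beta=1/8$, bonus $\widetilde I_i=2(\langle\phi_1,\theta_i\rangle-\frac12)_+$ and remainder $e_i=\frac1{16}\langle\phi_1(x_1)-\phi_2(x_2),\theta_i\rangle$. Each $\phi_1(x)$ equals $t\theta_j$ for some $j$ and some $t\in[0,1]$. So the bonuses have disjoint supports and satisfy $I_i\le\widetilde I_i\le1$. Inequalities (8) and (9) verify the remaining hypotheses. This proves (b). ∎

### E.2 Proof of Theorem 4

**Construction.** Fix $s_1$, and let $\mathcal A_1=\mathcal S_2=[k]^2$. Call $\{c\}\times[k]$ a *block*. Action $(c,j)$ leads to state $(c,j)$, except that with probability $1/k$ it slips to $(c,1)$.

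**Capacity.** In a code of size $K>k$, two states of some block $c$ have different labels. One of them, say $s$, satisfies $\|\psi(s)-\psi(c,1)\|^2\ge1/2$. Under action $s$, the variance of $\psi(s_2)$ is at least $\frac1k(1-\frac1k)\cdot\frac12\ge\frac1{4k}$. Hence $K\le4k$.

**Reward functions.** Let $\theta_1,\dots,\theta_k$ be $\frac12$-incoherent unit vectors. For $i=(c_i,j_i)\in[k]^2$, define
$$U_i(c,j)=m_i(c)+\tfrac1{16}\mathbf 1\{c=c_i\}\langle\theta_{j_i},\theta_j\rangle,$$
$$R_1^i(a)=\tfrac14+U_i(a)+\tfrac18\mathbf 1\{a=i\},\qquad R^i_2(s)=\tfrac14-U_i(s).$$
The $m_i$ come from Lemma 5 with $b=\lceil\log_2k\rceil+1$, with $\mathcal C$ a singleton whose vector is zero, and with $\mathcal C'=[k]$. The set $Y$ consists of two copies of $[k]^2$, one for $R_1^i$ and one for $-R_2^i$. The type of a point is its block, and $F_i$ collects the terms other than $m_i$.

**Eluder dimension.** By Lemma 5, an eluder sequence at either layer meets $O(\log^2k)$ blocks. Within one block, $U_i$ is linear in $(\theta_j,1)$. For $i'\ne i$,
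$$U_i(i)-U_{i'}(i)\ge\tfrac1{16}-\tfrac1{32}-\tfrac2{128}=\tfrac1{64}.$$
So Lemma 4 applies within each block with $\kappa=9$. Multiplying the two bounds verifies Assumption 2 with $d=O(\log^3k)$.

**Hardness.** Take $I_i=\mathbf 1\{a_1=i\}$ and $e_i=8(U_i(a_1)-U_i(s_2))$. The terms $m_i$ cancel, and $|e_i|\le3/4$. Further, $e_i$ vanishes unless $a_1$ lies in block $c_i$ and the transition slips. Thus $\mathbb E^\pi|e_i|\le3/(4k)\le1/16$ and $\sum_i\mathbb E^\pi e_i^2\le k\cdot\frac1k\cdot\frac9{16}$. Lemma 6, with $K=k^2$, $\beta=1/8$ and $\rho=1$, completes the proof. ∎

### E.3 Proof of Theorem 5

Let $J=\lceil\sqrt d/\varepsilon\rceil$. From a fixed initial state, action $s\in[C]$ leads deterministically to state $s$, where $J$ actions are available. Then $C_{\rm tr}=C$.

Take $\frac12$-incoherent unit vectors $\theta_1,\dots,\theta_C$. For $i=(c,j)\in[C]\times[J]$, define
$$U_i(s)=\tfrac18\langle\theta_c,\theta_s\rangle+\frac j{32J},$$
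$$R^i_1(s_1,s)=\tfrac14-U_i(s),\qquad R^i_2(s,a)=\tfrac14+U_i(s)+8\varepsilon\,\mathbf 1\{(s,a)=i\}.$$

The function $U_i$ is linear in $(\theta_s,1)$. For $i'=(c',j')\ne i$, we have $|U_i(c)-U_{i'}(c)|\ge1/(32J)$. If $c'=c$, this holds because $j'\ne j$. Otherwise the difference is at least $\frac1{16}-\frac1{32}$. Lemma 4 therefore applies with $\kappa=1+256\varepsilon J=O(\sqrt d)$ and $p=O(\log2C)$, and gives the stated eluder bound.

The outcome has mean $\frac12+8\varepsilon\,\mathbf 1\{x_2=i\}$. Lemma 6, with $K=CJ$, $\beta=8\varepsilon$, $\rho=1$ and $e_i=0$, shows that accuracy $\varepsilon$ requires at least
$$\frac{CJ}{1536\,\varepsilon^2}\ge\frac{C\sqrt d}{1536\,\varepsilon^3}$$
episodes. ∎
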